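# Minimax Regret for Online Robust MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained in one environment is often deployed in a slightly different one. The robust Markov decision process (MDP) models this by scoring a policy on the worst kernel within $\ell_1$ distance $\rho$ of a nominal kernel. A learner that interacts only with the nominal system cannot attain sublinear regret without further conditions, and the known bounds under such conditions are not tight. We determine the minimax regret when all nominal transition probabilities are at least $\mu$. For $S$ states, $A$ actions, horizon $H$ and a sufficiently large number $K$ of episodes, it is
$$\tilde\Theta\Big(H\sqrt{AK/\mu}\,\min\big\{1,\ \sqrt{HS\mu}+H\rho\big\}\Big).$$
The upper bound is attained by a policy optimization algorithm that does not know $\mu$. We also obtain the minimax rates under a bounded visitation ratio and under a vanishing minimal value, improving the best known bound in both cases. The upper bounds hold for all $\rho<2$, and the lower bounds for $\rho\le1/2$ and $\mu\le 1/(4S)$.

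## 1 Introduction

Reinforcement learning (RL) agents are rarely tested on exactly the dynamics they were trained on. Robust MDPs (Iyengar, 2005; Nilim and El Ghaoui, 2005) account for this by letting an adversary choose the transition kernel from a set around the nominal one. In the online version of the problem, the agent collects its own data in the nominal environment, and each policy it plays is charged its worst-case suboptimality.

Dong et al. (2022) posed this problem for $\ell_1$ sets around a strictly positive kernel. Their main theorem states a regret of $\tilde O(H^2S\sqrt{AK})$ for $(s,a)$-rectangular sets, and they suggested that positivity may be inessential. Lu et al. (2024) observed that the proof is invalid: it applies a counting lemma for nominal trajectories to adversarial ones. The adversary can send the agent to states that it rarely sees in training, so some dependence on coverage is unavoidable.

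Later work obtained $\sqrt K$ regret under a vanishing minimal value (Lu et al., 2024) or a bounded visitation ratio (He et al., 2025). Neither bound has been matched in all parameters, and the correct rate in the original setting has remained unknown. We therefore ask:

> *What is the optimal regret of an online robust MDP with a rectangular $\ell_1$ uncertainty set?*

We answer this question for $(s,a)$-rectangular sets under all three conditions, up to logarithmic factors and additive terms that grow only logarithmically in $K$. Table 1 summarizes the results.

The main difficulty is that the adversary may attack a different state in every episode. A guarantee at each state on average over episodes then loses a factor $\sqrt S$, so we need each policy to be good from all states at once. We obtain such policies from a convex program over flows that restart at every state. An entropy inequality shows that a trajectory started anywhere spends little time in poorly covered states.

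**Table 1.** Leading terms of the regret, without logarithmic factors. Here $L=\min\{H,2/\rho\}$. [A] is He et al. (2025) and [B] is Lu et al. (2024). The first previous bound follows from [A] by Remark 5.1.

| Condition | Best previous upper bound | Ours (upper and lower bound) |
|---|---|---|
| Full support, $P^o\ge\mu$ | $H^2S^{3/2}\sqrt{(1+\rho/\mu)AK}$ [A] | $H\sqrt{AK/\mu}\,\min\{1,\sqrt{HS\mu}+H\rho\}$ |
| Visitation ratio at most $C$ | $H^2S^{3/2}\sqrt{CAK}$ [A] | $H\sqrt{L(1+\rho LC)SAK}$ |
| Vanishing minimal value | $H\sqrt{LSAK}$ [B] | $L\sqrt{LSAK}$ |

## 2 Related work

**RL with robust MDP.** Shi et al. (2023) found the optimal sample complexity for $\ell_1$ sets with a generative model, using the fact that robust values have span $O(1/\rho)$. In the online setting, the closest works are Lu et al. (2024) and He et al. (2025). Besides the bounds in Table 1, the former prove a linear lower bound for unrestricted instances, and the latter prove an $\Omega(\sqrt{CK})$ lower bound. Both hide a decision in a state that is hard to reach, as our lower bound does.

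Liu et al. (2024) and Gu et al. (2025) treat linear models with a fail state. Ghosh et al. (2025) study $\chi^2$ and KL sets. Latham and Moharrami (2027) study average-reward KL sets under full support, with a radius of order at most $\mu^2$.

**RL with adversarial MDP.** When rewards are adversarial, regularized optimization over occupancy measures is a standard tool. Our regularizer is a variance-weighted version of the Tsallis entropy used by Zimmert and Seldin (2021) and Jin and Luo (2020). In those works the agent is scored in the environment it observes.

**Non-robust policy optimization and exploration.** Our doubling epochs, and the induction comparing estimated with true gaps, follow the contextual bandit analyses of Agarwal et al. (2014) and Simchi-Levi and Xu (2022). We also use the total variance argument of Azar et al. (2017) and the monotone bonus of Zhang et al. (2021). Our hard instances build on the two-state example of Jaksch et al. (2010).

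## 3 Robust MDP and uncertainty sets

**Robust Markov decision process.** There are $S\ge2$ states, $A\ge2$ actions, a horizon $H$ and a fixed initial state $s_1$. A *triple* is any $(h,s,a)$ with $h\le H$, where only $s=s_1$ is considered at $h=1$. Each triple has a nominal transition $P^o_h(\cdot\mid s,a)$ and a random reward in $[0,1]$ with mean $r_h(s,a)$. Both are unknown.

For a measure $u$ we write $|u|$ for its mass and $uf=\sum_su(s)f(s)$. We write $\mathrm{sd}_p(f)$ for the standard deviation of $f$ under $p$, and $f\wedge\eta=\min\{f,\eta\}$. We drop the arguments $(h,s,a)$ when they are clear.

**Definition 3.1 (Uncertainty set).** For a known $\rho\in[0,2)$, the set $\mathcal P$ contains all kernels $P$ with $\|P_h(\cdot\mid s,a)-P_h^o(\cdot\mid s,a)\|_1\le\rho$ at every triple. We put $\sigma=\rho/2$ and $L=\min\{H,1/\sigma\}$.

**Policy and robust value function.** For a Markov policy $\pi$, let $d_h^{\pi,P}(s,a)$ be the probability of visiting $(h,s,a)$ under $P$, and let $d^\pi=d^{\pi,P^o}$. Omitting $a$ means summing over it. For a function $f$ on triples, let $J^{\pi,P}(f)=\langle d^{\pi,P},f\rangle$. The robust value is $V_1^\pi(s_1)=\min_{P\in\mathcal P}J^{\pi,P}(r)$.

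**Robust Bellman equation.** With $V^\pi_{H+1}=0$, robust values satisfy (Iyengar, 2005)
$$Q_h^\pi=r_h+\min_{P\in\mathcal P}P_hV^\pi_{h+1},\qquad V_h^\pi(s)=\langle\pi_h(\cdot\mid s),Q_h^\pi(s,\cdot)\rangle .\tag{1}$$
The optimal values $Q^*,V^*$ satisfy the same recursion with a maximum over actions. A *worst-case kernel* $P^\pi$ attains the minimum in (1) at every triple, and $P^*$ does so for $V^*$. The *gap* is $g_h(s,a)=V_h^*(s)-Q_h^*(s,a)\ge0$.

**Learning protocol and regret.** In episode $k$ the agent picks $\pi_k$, runs it under $P^o$, and observes all rewards and transitions. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi_k}(s_1)\big).$$

**Definition 3.2 (Conditions).** The robust MDP has

- *full support $\mu$* if every entry of $P^o$ is at least $\mu>0$;
- *visitation ratio at most $C$* if every $\pi$ has a worst-case kernel with $d_h^{\pi,P^\pi}(s)\le Cd_h^\pi(s)$ for all $s$ and $h\le H$;
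- *vanishing minimal value* if $\min_sV_h^*(s)=0$ for $2\le h\le H$.

Every instance of Dong et al. (2022) satisfies the first condition for some $\mu$. The second is the condition of He et al. (2025). The third follows from the assumption $\min_sV^*_1(s)=0$ of Lu et al. (2024), because $\min_sV_h^*(s)$ is nonincreasing in $h$.

## 4 Algorithm

We begin by separating the two things an $\ell_1$ adversary does: it deletes mass $\sigma$, and it puts that mass on the worst state. Deletion alone is described by
$$\Psi(p,f)=\min\{uf:\ 0\le u\le p,\ |u|=1-\sigma\}.$$
Define $q^\pi,v^\pi$ and $q^*,v^*$ by the recursions in (1), with $\Psi(P_h^o,\cdot)$ in place of the minimum over $\mathcal P$.

**Claim 1 (Restart decomposition).** For every distribution $p$ and vector $f$,
$$\Psi(p,f)=\max_\eta\{p(f\wedge\eta)-\sigma\eta\},\qquad \min_{p'\in\Delta(\mathcal S):\|p'-p\|_1\le\rho}p'f=\Psi(p,f)+\sigma\min f,\tag{2}$$
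and the maximum is attained at an entry of $f$. Moreover $0\le q^\pi\le q^*\le L$, and
$$V_h^\pi=v_h^\pi+\sigma\sum_{t>h}\min_sv_t^\pi(s).\tag{3}$$
The same identity relates $V^*$ to $v^*$, and $g=v^*-q^*$.

The dual form (2) is known (Iyengar, 2005; Shi et al., 2023; Lu et al., 2024), and Appendix D has a short proof of the claim. By (3), a policy is judged from $s_1$ and also from its own worst state at every step.

Let $\iota=\log(7HS^2AK/\delta)$ for $\delta\in(0,1)$. At each triple, $N$ is the current number of visits, $\hat r$ and $\hat P$ are the empirical reward and transition, and
$$\xi=\sqrt{\iota/\max\{N,1\}}.$$
When $N=0$, we take $\hat r=0$ and $\hat P$ uniform.

### 4.1 Policy optimization over restart flows

**Warm-up.** The agent first plays uniformly at random. It tracks the lower estimate $\underline P=(\sqrt{\hat P}-\xi)_+^2$ and the smallest entry $\underline\mu$ of $\underline P$. Once $\underline\mu\cdot\min N\ge144H^4\iota$, it freezes $\underline\mu$ and the substochastic kernel
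$$U=(1-\sigma)(\underline P-\underline\mu),$$
where the subtraction is entrywise.

**Robust policy evaluation.** Starting from $\hat v_{H+1}=0$, the agent computes
$$\hat q_h=\hat r_h+\Psi(\hat P_h,\hat v_{h+1}),\quad \hat v_h=\max_a\hat q_h,\quad \hat g_h=\hat v_h-\hat q_h,\quad \hat\nu_h=1+\mathrm{sd}_{\hat P_h}(\hat v_{h+1}).$$

**Policy improvement.** A *restart flow* is a function $w\ge0$ on triples such that
$$w_1(s_1)=1,\qquad w_{h+1}(s')=\underline\mu+\sum_{s,a}w_h(s,a)U_h(s'\mid s,a)\quad(h<H).\tag{4}$$
In epoch $m$, with $\beta_m=64\sqrt{\iota/2^m}$, the agent solves the convex program
$$w^{(m)}=\arg\min_{w\text{ restart flow}}\ \langle w,\hat g\rangle-2\beta_m\sum_{h,s,a}\hat\nu_h(s,a)\sqrt{w_h(s,a)}.\tag{5}$$

> **Algorithm 1: Restart Flow Policy Optimization**
>
> 1. Run the warm-up.
> 2. For $m=0,1,2,\dots$, until $K$ episodes have been played in total:
>    - Compute $\hat g$ and $\hat\nu$ from all data, and solve (5).
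>    - Play $\pi^{(m)}_h(a\mid s)=w_h^{(m)}(s,a)/w_h^{(m)}(s)$ for $2^m$ episodes.

### 4.2 An optimistic variant

Without full support the warm-up need not end, so we use optimism instead. For $f\in[0,L]^S$, let
$$F(f)=\hat Pf+\max\{3\xi\,\mathrm{sd}_{\hat P}(f),\ 9SL\xi^2\}.$$

> **Algorithm 2: Optimistic Planning without Restarts**
>
> In each episode, set $\bar v_{H+1}=0$ and compute, for $h=H,\dots,1$,
> $$\bar q_h=\min\Big\{L,\ \hat r_h+\xi+\max_{0\le\eta\le L}\big[F(\bar v_{h+1}\wedge\eta)-\sigma\eta\big]\Big\},\qquad \bar v_h=\max_a\bar q_h.$$
> Play a policy that is greedy for $\bar q$.

Since $F$ is convex, it suffices to try $\eta=0$, $\eta=L$ and the entries of $\bar v_{h+1}$.

## 5 Theoretical results

### 5.1 Results under full support

Let $\kappa=\min\{1,\sqrt{HS\mu}+H\sigma\}$.

**Theorem 1 (Regret under full support).** Suppose the robust MDP has full support $\mu$. With probability at least $1-\delta$, the warm-up of Algorithm 1 lasts $O(H^4A\iota/\mu^2)$ episodes, and for every $j$, the policy of the $j$-th episode after it is $O(H\kappa\iota\sqrt{A/(\mu j)})$-suboptimal. Consequently,
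$$\mathrm{Regret}(K)=O\left(H\kappa\iota\sqrt{\frac{AK}{\mu}}+\frac{H^5A\iota}{\mu^2}\right).$$

**Remark 5.1.** Full support implies a visitation ratio of at most $C=1+\sigma/\mu$. Indeed, every $P\in\mathcal P$ satisfies $P\le(P^o-\mu)+\mu+\sigma$ entrywise. So $d_h^{\pi,P}\le Cd_h^\pi$ gives
$$d_{h+1}^{\pi,P}(s)\le C(d_{h+1}^\pi(s)-\mu)+\mu+\sigma=Cd_{h+1}^\pi(s).$$
The leading term of Theorem 1 improves the resulting bound of He et al. (2025) by a factor of order at least $S\sqrt H$.

**Remark 5.2.** If $\rho\le\sqrt{S\mu/H}$, the leading term is at most the non-robust rate $\tilde O(\sqrt{H^3SAK})$. If $\rho\ge1/H$, it is $\tilde O(H\sqrt{AK/\mu})$, with no separate polynomial dependence on $S$.

The proof is in Appendix A, and we outline it here. The gradient of the regularizer in (5) acts as a bonus $b=\beta_m\hat\nu/\sqrt w$, which dominates the estimation error after the coming epoch. By the optimality conditions, all policies earn the same total of $b-\hat g$ under $U$, from every starting state. A policy can therefore be badly estimated only if its estimated gaps are large.

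It remains to bound the total bonus after a restart. Bounding $1/w_h(s)$ by $1/\underline\mu$ at each step would lose a power of the horizon. Lemma 4 shows that the expected sum of $1/w_h(s_h)$ along the whole trajectory is only $\tilde O(1/\mu)$.

### 5.2 Results without full support

**Theorem 2 (Regret without full support).** With probability at least $1-\delta$, Algorithm 2 satisfies the following.

(a) If the visitation ratio is at most $C$, then
$$\mathrm{Regret}(K)=O\big(H\iota\sqrt{L(1+\rho LC)SAK}+CHL^2S^2A\iota^{5/2}\big).$$

(b) If the minimal value vanishes, then
$$\mathrm{Regret}(K)=O\big(\iota^{3/2}\sqrt{L^3SAK}+L^3S^2A\iota^{7/2}\big).$$

**Remark 5.3.** The algorithm needs to know neither $C$ nor which condition holds. Part (a) improves the leading term of He et al. (2025) by a factor of order at least $SH/\sqrt L$. Our additive term is below their bound whenever that bound is below the trivial $HK$. Part (b) improves the bound of Lu et al. (2024) by the factor $H/L$, and for fixed $\rho>0$ it depends on $H$ only logarithmically.

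### 5.3 Lower bounds

**Theorem 3 (Minimax lower bounds).** Let $S\ge4$, $A\ge2$, $H\ge6$ and $\rho\le1/2$. For every algorithm, each class below contains an instance with the stated expected regret.

(a) Full support $\mu\le1/(4S)$, with $K\ge A/\mu$: $\ \Omega\big(H\kappa\sqrt{AK/\mu}\big)$.

(b) Visitation ratio at most $C$, with $C\ge2$ and $K\ge C^2LSA$: $\ \Omega\big(H\sqrt{L(1+\rho LC)SAK}\big)$.

(c) Vanishing minimal value, with $K\ge LSA$: $\ \Omega\big(\sqrt{L^3SAK}\big)$.

**Remark 5.4.** For $\rho>0$, taking $\mu=A/K$ in (a) gives linear regret on a strictly positive kernel. The $\mu$-free bound stated by Dong et al. (2022) therefore holds for no algorithm, and Theorem 1 is its sharp replacement.

## 6 Conclusion and future directions

We identified the leading term of the minimax regret for $(s,a)$-rectangular $\ell_1$ sets under three conditions on the nominal model.

The additive terms have not been optimized. In particular, Theorem 1 matches Theorem 3 only once $K\gtrsim H^8A/(\kappa^2\mu^3)$, and shortening the warm-up is an open problem. Our results also do not cover $s$-rectangular sets. There the deleted mass depends on the policy, so the decomposition (3) is not available.

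## References

- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. ICML, 2014.
- M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- C. Dann, T. Lattimore, E. Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. NeurIPS, 2017.
- J. Dong, J. Li, B. Wang, J. Zhang. Online policy optimization for robust MDP. arXiv:2209.13841, 2022.
- D. Ghosh, G. Atia, Y. Wang. ORVIT: Near-optimal online distributionally robust reinforcement learning. arXiv:2508.03768, 2025.
- J. Gu, Y. He, Z. Liu, P. Xu. Policy regularized distributionally robust Markov decision processes with linear function approximation. arXiv:2510.14246, 2025.
- Y. He, Z. Liu, W. Wang, P. Xu. Sample complexity of distributionally robust off-dynamics reinforcement learning with online interaction. ICML, 2025.
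- G. Iyengar. Robust dynamic programming. Mathematics of Operations Research, 2005.
- T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.
- T. Jin, H. Luo. Simultaneously learning stochastic and adversarial episodic MDPs with known transition. NeurIPS, 2020.
- B. Latham, M. Moharrami. Sublinear regret for online distributionally robust average-reward MDPs. arXiv:2612.48973, 2027.
- Z. Liu, W. Wang, P. Xu. Upper and lower bounds for distributionally robust off-dynamics reinforcement learning. arXiv:2409.20521, 2024.
- M. Lu, H. Zhong, T. Zhang, J. Blanchet. Distributionally robust reinforcement learning with interactive data collection: Fundamental hardness and near-optimal algorithms. NeurIPS, 2024; arXiv:2404.03578, revised 2026.
- A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. Operations Research, 2005.
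- L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, Y. Chi. The curious price of distributional robustness in reinforcement learning with a generative model. NeurIPS, 2023.
- D. Simchi-Levi, Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. Mathematics of Operations Research, 2022.
- Z. Zhang, X. Ji, S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.
- J. Zimmert, Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

## A Proof of Theorem 1

### A.1 Good events

Let $\nu_h=1+\mathrm{sd}_{P_h^o}(v^*_{h+1})$. The good event $\mathcal G$ requires the following at every triple and after every episode, the first three when $N\ge1$.

- (G1) $|\hat r-r|\le\xi$.
- (G2) $|\sqrt{\hat P(s')}-\sqrt{P^o(s')}|\le\xi$ for all $s'$.
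- (G3) $|(\hat P-P^o)f|\le\sqrt2\,\xi\,\mathrm{sd}_{P^o}(f)+L\xi^2$ for $f=v^*_{h+1}\wedge\eta$, whenever $\eta$ is an entry of $v^*_{h+1}$.
- (G4) $N\ge\frac12\sum_jd^{\pi_j}-\iota$, where the sum is over completed episodes.

**Lemma 1 (Good event).** For any algorithm, $\mathbb P(\mathcal G)\ge1-\delta$.

*Proof.* Fix a triple and consider its first $N\le K$ samples. Each inequality in (G1)–(G3) fails with probability at most $2e^{-\iota}$. This follows, in order, from Hoeffding's inequality, from Chernoff's bound with $\mathrm{kl}(x,p)\ge(\sqrt x-\sqrt p)^2$, and from Bernstein's inequality.

For (G4) we argue as Dann et al. (2017) do. The process $\exp(\frac12\sum_jd^{\pi_j}-N)$ is a supermartingale, because $1-(1-1/e)d\le e^{-d/2}$. It therefore exceeds $e^\iota$ with probability at most $e^{-\iota}$.

The total failure probability is at most $HSA(K(2+4S)+1)e^{-\iota}\le\delta$. ∎

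We work on $\mathcal G$ throughout Appendices A and B, and record three consequences. The map $\eta\mapsto(\hat P-P^o)(v^*_{h+1}\wedge\eta)$ is piecewise linear and takes its extreme values at entries of $v^*_{h+1}$. Truncation does not increase the standard deviation. Hence, for all $\eta$,
$$|(\hat P-P^o)(v^*_{h+1}\wedge\eta)|\le\sqrt2(\nu-1)\xi+L\xi^2.\tag{6}$$

Next, (G2) gives $\|\sqrt{\hat P}-\sqrt{P^o}\|_2\le\sqrt S\xi$. Factoring $\hat P-P^o$ as a difference of squares and applying Cauchy–Schwarz yields
$$\|\hat P-P^o\|_1\le2\sqrt S\xi,\qquad|(\hat P-P^o)f|\le2\sqrt S\xi\sqrt{P^of^2}+S\xi^2\|f\|_\infty.\tag{7}$$

Finally, $\mathrm{sd}_p(f)=\min_c\|(f-c)\sqrt p\|_2$, so
$$|\mathrm{sd}_{\hat P}(f)-\mathrm{sd}_{P^o}(f)|\le L\sqrt S\xi\qquad\text{for }f\in[0,L]^S.\tag{8}$$

The bounds in Theorem 1 are nonincreasing in $\mu$, so in the rest of this appendix we let $\mu\le 1/S$ be the smallest entry of $P^o$. Put
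$$\tau=\sigma+S\mu,\qquad\ell=\min\{H,3/\tau\},\qquad\lambda=\tau+\frac{\sqrt{S\mu}}{3H}.$$
In each epoch, let $D=\hat v-v^*$ and $e_h=\hat q_h-r_h-\Psi(P_h^o,\hat v_{h+1})$.

**Lemma 2 (Warm-up).** The warm-up lasts $O(H^4A\iota/\mu^2)$ episodes. After it ends:

(i) $\mu/2\le\underline\mu\le\mu$ and $U+\underline\mu\le P^o$, and every row of $U$ has mass in $[1-\lambda,\,1-\tau/3]$.

(ii) In every epoch, $\nu/2\le\hat\nu\le3\nu/2$ and $|e|\le2\nu\xi\le1/H$.

*Proof.* By (G2), $(\sqrt{P^o}-2\xi)_+^2\le\underline P\le P^o$. So $\underline\mu\le\mu$, and $\underline\mu\ge\mu/2$ once $\xi\le\sqrt\mu/12$ at all triples. The stopping rule is therefore met once $\min N\ge288H^4\iota/\mu$. The uniform policy visits each triple with probability at least $\mu/A$, so (G4) bounds the duration.

Conversely, from the stopping time on we have $N\ge144H^4\iota/\mu$, that is,
$$\xi\le\sqrt\mu/(12H^2).$$

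(i) Only the bounds on the row mass remain. From above,
$$|U|\le(1-\sigma)(1-S\mu/2)\le1-\max\{\sigma,S\mu/2\}\le1-\tau/3.$$
From below, $\underline P\ge P^o-4\xi\sqrt{P^o}$ gives $|\underline P|\ge1-4\xi\sqrt S$. Hence $|U|\ge|\underline P|-S\mu-\sigma\ge1-\lambda$.

(ii) The map $\Psi(\hat P,\cdot)$ is 1-Lipschitz in the sup norm. With (G1), (2) and (6), this gives $|\hat q_h-q_h^*|\le3H\xi+\|D_{h+1}\|_\infty$. Thus $\|D_h\|_\infty\le\sqrt\mu/4\le1/(4\sqrt S)$ for all $h$.

By (8), $|\hat\nu-\nu|\le\frac14+\frac1{12}\le\nu/2$. By (G1), (2), (6) and (7),
$$|e|\le\xi+\sqrt2(\nu-1)\xi+L\xi^2+2\sqrt S\xi\|D_{h+1}\|_\infty\le2\nu\xi.$$
Since $\nu\le2H$, this is at most $1/H$. ∎

### A.2 Design of the bonus function

For epoch $m$, define
$$b^{(m)}=\beta_m\hat\nu\big/\sqrt{w^{(m)}},\qquad\mathcal E_m=80\beta_mH\kappa\sqrt{A\iota/\mu}.$$
The minimizer $w^{(m)}$ is strictly positive, because the uniform policy generates a positive restart flow and the square root has infinite slope at zero. So $b^{(m)}$ is well defined.

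**Lemma 3 (Bonus).** We have $d^{\pi^{(m)}}\ge w^{(m)}$. For every policy $\pi$ and every $P\in\mathcal P$,
$$J^{\pi^{(m)},P}(b^{(m)})\le\mathcal E_m,\qquad|J^{\pi,P}(b^{(m)}-\hat g)|\le\mathcal E_m.$$

*Proof.* We drop the index $m$ from $w$, $b$ and $\beta$. The first statement follows by induction on $h$ from (4) and $P^o\ge U+\underline\mu$.

*Bonus after a restart.* Let $\omega$ be the occupancy measure of $\pi^{(m)}$ under $U$, started from state $z$ at step $h$. Put $Z_h(z)=\langle\omega,b\rangle$.

Lemma 2 gives $|\omega|\le\ell$, and $\lambda\ell\le4$ by definition. Lemmas 2, 10 and 11 then give $\langle\omega,\hat\nu^2\rangle\le\frac94\cdot18\ell^2\le41\ell^2$. Since $\omega$ and $w$ use the same policy, Lemma 4 gives
$$\sum_{t,s,a}\frac{\omega_t(s,a)}{w_t(s,a)}=A\sum_{t,s}\frac{\omega_t(s)}{w_t(s)}\le A\,\frac{2+\log(1+H/\underline\mu)}{\underline\mu}\le\frac{2A\iota}\mu.$$
The last step uses $1+H/\underline\mu\le K$, which holds because the warm-up has ended. By Cauchy–Schwarz,
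$$0\le Z_h(z)\le B:=10\beta\ell\sqrt{A\iota/\mu}.$$
For the start $(1,s_1)$ we also have $\omega\le w$, so the sum of ratios is at most $HSA$. Hence $Z_1(s_1)\le B\min\{1,\sqrt{HS\mu}\}\le\kappa B$.

*Optimality conditions.* The objective in (5) has gradient $\hat g-b$ at $w>0$. So the constraints (4) have Lagrange multipliers $W_h(s)$ such that, with $W_{H+1}=0$,
$$W_h(s)=(b_h-\hat g_h+U_hW_{h+1})(s,a)\qquad\text{for every action }a.$$
Unrolling this along $\pi^{(m)}$ gives $W\le Z$. Unrolling it along actions with $\hat g=0$ gives $W\ge0$.

*Change of kernel.* For $f\in[0,B]^S$ and $P\in\mathcal P$,
$$|(P-U)f|\le|(P-P^o)f|+(P^o-U)f\le(\sigma+\lambda)B.$$
Apply Lemma 8 once to $Z$ and once to $W$. Both quantities in the statement are then at most $\kappa B+H(\sigma+\lambda)B$.

We have $\tau\ell=\min\{3,H\tau\}\le3\kappa$ and $\sqrt{S\mu}\le\kappa$, so $(\sigma+\lambda)\ell\le7\kappa$. Together with $\ell\le H$, this bounds both quantities by $\mathcal E_m$. ∎

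**Lemma 4 (Coverage after a restart).** Let $M_h,\dots,M_{H-1}$ be substochastic $S\times S$ matrices and let $0<\epsilon\le1/S$. Suppose $\omega_h$ is the point mass at $z$, $w_h\ge0$, $w_h(z)\ge\epsilon$, and
$$\omega_{t+1}=\omega_tM_t,\qquad w_{t+1}=w_tM_t+\epsilon\mathbf 1.$$
Then, with $0/0=0$,
$$\sum_{t=h}^H\sum_s\frac{\omega_t(s)}{w_t(s)}\le\frac{2+\log(1+H/\epsilon)}\epsilon.$$

*Proof.* Let $\phi(x,y)=x\log(1+Hx/y)$, with $\phi(0,0)=0$, and let $\Phi_t=\sum_s\phi(\omega_t(s),w_t(s))$. The function $\phi$ is the perspective of the convex function $x\log(1+Hx)$. It is thus nonnegative, jointly convex and homogeneous of degree one, and hence subadditive. Therefore
$$\sum_{s'}\phi\big(\omega_{t+1}(s'),w_{t+1}(s')-\epsilon\big)\le\sum_{s,s'}M_t(s,s')\,\phi(\omega_t(s),w_t(s))\le\Phi_t.$$
By convexity in $y$,
$$\phi(x,y-\epsilon)-\phi(x,y)\ge\epsilon\,\frac{H(x/y)^2}{1+Hx/y}\ge\epsilon\Big(\frac xy-\frac1H\Big).$$
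Combining the two displays,
$$\sum_s\frac{\omega_{t+1}(s)}{w_{t+1}(s)}\le\frac SH+\frac{\Phi_t-\Phi_{t+1}}\epsilon.$$
Sum over $t$, using $\Phi_h\le\log(1+H/\epsilon)$, $\Phi_H\ge0$ and $S\le1/\epsilon$. The remaining term $t=h$ is at most $1/\epsilon$. ∎

### A.3 Regret analysis

*Proof of Theorem 1.* Write $e^{(m)}$ and $\hat g^{(m)}$ for the quantities of epoch $m$. We show by induction that
$$J^{\pi,P}(|e^{(m)}|)\le\tfrac12J^{\pi,P}(g)+\mathcal E_m\qquad\text{for all }\pi\text{ and all }P\in\mathcal P.\tag{9}$$
For $m=0$, Lemma 2 bounds the left side by $1\le\mathcal E_0$.

Assume (9) for $m$. Lemmas 3 and 5 give
$$J^{\pi,P}(b^{(m)})\le J^{\pi,P}(\hat g^{(m)})+\mathcal E_m\le\tfrac32J^{\pi,P}(g)+5\mathcal E_m.$$
After epoch $m$, (G4) and Lemma 3 give $N\ge2^{m-1}w^{(m)}-\iota$. Since also $N\ge\iota$, we have $N\ge2^mw^{(m)}/4$. By Lemma 2,
$$|e^{(m+1)}|\le4\nu\sqrt{\frac{\iota}{2^mw^{(m)}}}\le\frac{b^{(m)}}8.$$
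As $\frac58\mathcal E_m\le\mathcal E_m/\sqrt2=\mathcal E_{m+1}$, this proves (9) for $m+1$.

Now take $\pi=\pi^{(m)}$ and $P=P^\pi$. Lemma 3 gives $J^{\pi,P}(\hat g^{(m)})\le2\mathcal E_m$. By Lemmas 9 and 5,
$$V_1^*(s_1)-V_1^\pi(s_1)\le J^{\pi,P}(g)\le2J^{\pi,P}(\hat g^{(m)})+8\mathcal E_m\le12\mathcal E_m.$$
The $j$-th episode after the warm-up lies in an epoch with $2^m>j/2$, which gives the per-episode bound. Summing over $j$ and charging $H$ for each warm-up episode gives the regret bound. ∎

**Lemma 5 (Stability of gaps).** Suppose $J^{\pi,P}(|e|)\le\frac12J^{\pi,P}(g)+\mathcal E$ for all $\pi$ and all $P\in\mathcal P$. Then, for all such $\pi$ and $P$,
$$|J^{\pi,P}(\hat g)-J^{\pi,P}(g)|\le\tfrac12J^{\pi,P}(g)+4\mathcal E.$$

*Proof.* At each triple, let $u'$ and $u''$ attain $\Psi(P^o,\hat v_{h+1})$ and $\Psi(P^o,v^*_{h+1})$. The difference of these two values lies between $u'D_{h+1}$ and $u''D_{h+1}$. It therefore equals $u_hD_{h+1}$ for some $0\le u_h\le P^o_h$ of mass $1-\sigma$. Consequently,
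$$D_h(s)=(\hat g_h-g_h+e_h+u_hD_{h+1})(s,a)\qquad\text{for every action }a.\tag{10}$$

Define $G_{H+1}=0$ and $G_h(s)=\max_a(|e_h|-g_h+u_hG_{h+1})(s,a)$. Backward induction shows $|D_h|\le G_h$: for the upper bound use (10) at an action with $\hat g=0$, and for the lower bound use it at an action with $g=0$.

Let $\pi'$ attain the maxima defining $G$. Let $P'_h$ be $u_h$ plus mass $\sigma$ on a maximizer of $G_{h+1}$, so that $P'\in\mathcal P$. Lemma 8 and the hypothesis give
$$G_1(s_1)+\sigma\sum_{h\ge2}\max G_h=J^{\pi',P'}(|e|-g)\le\mathcal E.$$

Every $P\in\mathcal P$ has $\|P_h-u_h\|_1\le3\sigma$ in each row. Lemma 8 applied to (10) thus gives $|J^{\pi,P}(\hat g-g+e)|\le3\mathcal E$. Adding the assumed bound on $J^{\pi,P}(|e|)$ completes the proof. ∎

## B Proof of Theorem 2

### B.1 Design of the bonus function

In episode $k$, let $\Delta=\bar v-v^{\pi_k}$ and define
$$\bar e_h=\big(\bar q_h-r_h-\Psi(P_h^o,\bar v_{h+1})\big)_+,\qquad c_h=5\sqrt S\xi\sqrt{P_h^o\Delta_{h+1}^2}+14SL\xi^2.$$
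The dependence of these quantities on $k$ is left implicit.

**Lemma 6 (Optimism).** We have $\bar v\ge v^*$, $\ \bar e\le5\nu\xi+c$, and $\bar e\le29L\sqrt S\xi$.

*Proof.* If $N=0$, then $\bar q=L\ge q^*$ and both bounds on $\bar e$ are immediate. Assume $N\ge1$.

First, $F$ is nondecreasing on $[0,L]^S$, as in Zhang et al. (2021). Where the second term of the maximum is active, this is clear. Where the first is active, $\mathrm{sd}_{\hat P}(f)\ge3SL\xi$, so the partial derivative in $f(s')$ is
$$\hat P(s')\Big(1+3\xi\,\frac{f(s')-\hat Pf}{\mathrm{sd}_{\hat P}(f)}\Big)\ge0.$$

Suppose $\bar v_{h+1}\ge v^*_{h+1}$. Let $\eta$ be an entry of $v^*_{h+1}$ that attains the maximum in (2) for $p=P^o$, and put $f=v^*_{h+1}\wedge\eta$. By (G3) and (8),
$$P^of\le\hat Pf+\sqrt2\,\xi\,\mathrm{sd}_{\hat P}(f)+(\sqrt{2S}+1)L\xi^2\le F(f)\le F(\bar v_{h+1}\wedge\eta).$$
With (G1) this gives $\bar q_h\ge q_h^*$, and optimism follows by induction.

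For any $\eta\in[0,L]$ we now have $0\le\bar v_{h+1}\wedge\eta-v^*_{h+1}\wedge\eta\le\Delta_{h+1}\le L$. So (6)–(8) give
$$(\hat P-P^o)(\bar v_{h+1}\wedge\eta)\le\sqrt2(\nu-1)\xi+2\sqrt S\xi\sqrt{P^o\Delta_{h+1}^2}+(S+1)L\xi^2,$$
$$\mathrm{sd}_{\hat P}(\bar v_{h+1}\wedge\eta)\le\nu-1+\sqrt{P^o\Delta_{h+1}^2}+L\sqrt S\xi.$$
By (G1) and (2), $\bar e$ is at most the positive part of $2\xi+\max_\eta[F(\bar v_{h+1}\wedge\eta)-P^o(\bar v_{h+1}\wedge\eta)]$. Substituting the two estimates gives $\bar e\le5\nu\xi+c$.

If $\sqrt S\xi\le1$, the last claim follows from this bound and $\nu\le2L$. Otherwise it follows from $\bar e\le L$. ∎

### B.2 Regret analysis

Let $u_h$ attain $\Psi(P_h^o,v_{h+1}^{\pi_k})$. At the action chosen by $\pi_k$ we have $\Delta_h\le\bar e_h+u_h\Delta_{h+1}$. We unroll this for $T=\min\{H,\lceil L\iota\rceil\}$ steps. The remainder is zero if $T=H$. Otherwise $L=1/\sigma$, and the remainder is at most $L(1-\sigma)^T\le1/K$. Thus
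$$\Delta_h(z)\le\sum_{t=h}^{\min\{H,\,h+T-1\}}\langle\omega^{h,z}_t,\bar e_t\rangle+\frac1K,\tag{11}$$
where $\omega^{h,z}$ is the occupancy measure of $\pi_k$ under $u$, started at $(h,z)$. It has total mass at most $L$ and is dominated by the nominal occupancy measure from $(h,z)$.

*Proof of Theorem 2(a).* Let $\bar V_h=\bar v_h+\sigma\sum_{t>h}\min\bar v_t$. By Lemma 6 and Claim 1, $\bar V\ge V^*$. Let $P=P^{\pi_k}$ be the kernel from Definition 3.2. By (2), $\bar V_h\le r_h+\bar e_h+P_h\bar V_{h+1}$ along $\pi_k$. Hence
$$V_1^*(s_1)-V_1^{\pi_k}(s_1)\le J^{\pi_k,P}(\bar e)\le5\langle d^{\pi_k,P},\nu\xi\rangle+C\langle d^{\pi_k},c\rangle.$$
By Lemma 7, the last term sums over $k$ to $O(CHL^2S^2A\iota^{5/2})$.

For the first term, let $U'=\min\{P,P^o\}$ entrywise, whose rows have mass at least $1-\sigma$. Write $d^{\pi_k,P}=\omega'+\omega''$, where $\omega'$ is the occupancy measure of $\pi_k$ under $U'$. Then
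$$\omega'\le d^{\pi_k},\qquad|\omega'|\le H,\qquad0\le\omega''\le Cd^{\pi_k},\qquad|\omega''|\le H\min\{1,\sigma H\}=H\sigma L.$$
Both measures satisfy the hypothesis of Lemma 11 for $U'$, since $P\ge U'$. Therefore
$$\langle\omega',\nu^2\rangle\le12HL,\qquad\langle\omega'',\nu^2\rangle\le12H\sigma L^2.$$
Applying Cauchy–Schwarz to each part, together with Lemma 7,
$$\sum_k\langle d^{\pi_k,P},\nu\xi\rangle\le\big(1+\sqrt{\sigma LC}\big)\sqrt{12HLK\cdot13HSA\iota^2}.\qquad∎$$

*Proof of Theorem 2(b).* For $h\ge2$ we have $0\le\min v_h^{\pi_k}\le\min v_h^*\le\min V_h^*=0$. By (3), the regret of episode $k$ is at most $\Delta_1(s_1)$.

Apply (11) with $\omega=\omega^{1,s_1}\le d^{\pi_k}$. Lemma 11 gives $\langle\omega,\nu^2\rangle\le12L^2$. Only $T=O(L\iota)$ steps appear in (11), so Lemmas 6 and 7 give
$$\mathrm{Regret}(K)\le5\sqrt{12L^2K\cdot13TSA\iota^2}+O(TL^2S^2A\iota^{5/2})+1.\qquad∎$$

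**Lemma 7 (Nominal sums).** For every step $h$,
$$\sum_k\langle d_h^{\pi_k},\xi^2\rangle\le13SA\iota^2,\qquad\sum_k\langle d_h^{\pi_k},c_h\rangle=O(L^2S^2A\iota^{5/2}).$$

*Proof.* Fix a triple and let $\Sigma_k=\sum_{j<k}d^{\pi_j}$. Episodes with $\Sigma_k\le4\iota$ contribute at most $(4\iota+1)\iota\le5\iota^2$. In the other episodes (G4) gives $N\ge\Sigma_k/4$, so $d^{\pi_k}\xi^2\le8\iota\log(\Sigma_{k+1}/\Sigma_k)$. These terms sum to at most $8\iota^2$, which proves the first bound.

Square (11), apply Cauchy–Schwarz, and average over $z\sim d_h^{\pi_k}$. This gives
$$\langle d_h^{\pi_k},\Delta_h^2\rangle\le2L\sum_t\langle d_t^{\pi_k},\bar e_t^2\rangle+2/K^2,$$
where $t$ ranges over at most $T$ steps. By Lemma 6 and the first bound, the sum of the left side over $k$ is $O(L^4S^2A\iota^3)$.

Finally, $\langle d_h^{\pi_k},P_h^o\Delta_{h+1}^2\rangle=\langle d_{h+1}^{\pi_k},\Delta_{h+1}^2\rangle$, which is zero for $h=H$. One more application of Cauchy–Schwarz gives
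$$\sum_k\langle d_h^{\pi_k},c_h\rangle=O\Big(\sqrt{S^2A\iota^2\cdot L^4S^2A\iota^3}+LS^2A\iota^2\Big).\qquad∎$$

## C Proof of Theorem 3

**The instances.** There is a hub $z$ with reward $0$, a set $X$ of $n$ states with reward $1/2$, and a nonempty set $Y\ni s_1$ with reward $1$. In case (c) there is also an absorbing state $s_\dagger$ with reward $0$, which the nominal kernel never enters. In cases (b) and (c) we set $\mu=0$.

For every $h$ and $x\in X$, one action $a^*_{h,x}$ is special. The nominal transitions are as follows, with mass spread uniformly within $X$ and within $Y$.

| From | To $z$ | To $X$ | To $Y$ |
|---|---|---|---|
| $Y$ | $\alpha$ | $n\mu$ | $1-\alpha-n\mu$ |
| $z$, or $x\in X$ with $a\ne a^*_{h,x}$ | $\alpha$ | $1-\alpha-\theta$ | $\theta$ |
| $x\in X$ with $a=a^*_{h,x}$ | $\alpha$ | $1-\alpha-\theta-\epsilon$ | $\theta+\epsilon$ |

The parameters will satisfy
$$\max\{\sigma,1/H\}\le\theta\le1/4,\qquad n\mu\le\alpha\le\theta,\qquad K\ge nA/\alpha.$$
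We set $\epsilon=\theta\sqrt{nA/(32K\alpha)}\le\theta$.

**Worst-case kernels.** We claim that for every $\pi$ and $h\le H$, the value $V_h^\pi$ is constant on $Y$, and
$$V_h^\pi(z)+\tfrac12\le V_h^\pi(x)\le V_h^\pi(Y)-\tfrac12\qquad(x\in X).$$
This is clear at $h=H$. Suppose it holds at $h+1$. Every row in the table has mass at least $\sigma$ on $Y$, so the worst case moves mass $\sigma$ from $Y$ to $z$, or to $s_\dagger$ in case (c). For $s\ne s_\dagger$ it follows that
$$Q_h^\pi(s,a)=\mathrm{const}_h+r(s)+P_h^o(Y\mid s,a)\Big(V_{h+1}^\pi(Y)-\frac1n\sum_{x}V_{h+1}^\pi(x)\Big).$$
Since $\theta\le\theta+\epsilon\le1-\alpha-n\mu$, the claim holds at $h$.

**Gaps.** The same formula shows that $V_h^*$ is constant on $X$. The difference $\Gamma_h=V_h^*(Y)-V_h^*(X)$ satisfies $\Gamma_H=\frac12$ and $\Gamma_h\ge\frac12+(1-4\theta)\Gamma_{h+1}$.

Let $j=\lceil1/(8\theta)\rceil$, so that $(1-4\theta)^i\ge\frac12$ for $i<j$. For $h\le H-j$ and $a\ne a^*_{h,x}$,
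$$g_h(x,a)=\epsilon\Gamma_{h+1}\ge\frac{\epsilon j}4\ge\frac{\epsilon}{32\theta}.\tag{12}$$

**Visits.** In cases (a) and (b), let $H'=H$ and $\alpha'=\alpha+\sigma$. In case (c), let $H'=\min\{H,\lceil2/\sigma\rceil\}$ and $\alpha'=\alpha/10$. In all cases $H'\ge\max\{6,1/\theta\}$.

Under $P^*$ and any policy, the hub has probability at least $\alpha'$ at steps $2,\dots,H'$. In case (c) this holds because $(1-\sigma)^{h-2}\ge(3/4)^8>1/10$. From $X\cup\{z\}$, the next state lies in $X$ with probability at least $1-3\theta\ge1/4$. Decomposing according to the last visit to the hub, for $j+2\le h\le H'$,
$$d_h^{\pi,P^*}(x)\ge\frac{\alpha'}n\sum_{i=1}^j(1-3\theta)^i\ge\frac{\alpha'}{64n\theta}.\tag{13}$$
Both (12) and (13) hold on at least $H'-2j-1\ge H'/4$ steps.

Under $P^o$, the probability $p_h$ of $X\cup\{z\}$ satisfies $p_1=0$ and $p_{h+1}\le2\alpha+(1-\theta)p_h$. Hence
$$d_h^\pi(x)\le\frac{2\alpha}{n\theta}.\tag{14}$$

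**Information.** Draw the special actions independently and uniformly. Fix $(h,x)$ and condition on all the other special actions. Let $\mathbb P_a$ be the law of the interaction when $a^*_{h,x}=a$. Let $\mathbb P_0$ be the law when $(h,x)$ has no special action; (14) holds in that model too.

The KL divergence from an ordinary row to the special row is at most their $\chi^2$ divergence, which is at most $2\epsilon^2/\theta$. By the chain rule and (14),
$$\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le K\cdot\frac{2\alpha}{n\theta}\cdot\frac{2\epsilon^2}\theta=\frac A8.$$
Let $f_a=\frac1K\sum_k\pi_{k,h}(a\mid x)$, so that $\sum_af_a=1$. By the inequalities of Pinsker and Jensen,
$$\frac1A\sum_a\mathbb E_af_a\le\frac1A+\frac14\le\frac34.$$
On average, then, the agent puts probability at least $1/4$ on ordinary actions at $(h,x)$. By Lemma 9, (12) and (13), some choice of special actions has
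$$\mathbb E\,\mathrm{Regret}(K)\ge\frac K4\cdot\frac{H'}4\cdot\frac{\alpha'}{64\theta}\cdot\frac\epsilon{32\theta}=\Omega\left(\frac{H'\alpha'}\theta\sqrt{\frac{nAK}\alpha}\right).\tag{15}$$

**Choice of parameters.** In each case below, the assumed lower bound on $K$ implies $K\ge nA/\alpha$.

(a) Take $\theta=\max\{\sigma,S\mu,1/H\}$, and take $(n,\alpha)$ to be $(S-2,\theta)$ or $(1,\mu)$. All nominal entries are at least $\mu$. The better of the two choices in (15) gives
$$\Omega\Big(H\sqrt{AK/\mu}\,\max\big\{\sqrt{S\mu/\theta},\ \sigma/\theta\big\}\Big).$$
The maximum equals $1$ if $\theta\in\{\sigma,S\mu\}$, and equals $\max\{\sqrt{HS\mu},H\sigma\}$ otherwise. It is thus at least $\kappa/2$.

(b) Take $\theta=1/L$ and $n=S-2$. At every step $h\ge2$, the hub has probability $\alpha+\sigma$ under the worst-case kernel and $\alpha$ under $P^o$. Transitions into $X$ come only from $X\cup\{z\}$, and the adversary leaves them unchanged. For every policy, the visitation ratio is therefore $1+\sigma/\alpha$ on $X\cup\{z\}$, and at most $1$ on the single state of $Y$.

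The choice $\alpha=\theta$ has ratio at most $2$ and gives $\Omega(H\sqrt{LSAK})$. If $\sigma LC>1$, the choice $\alpha=\sigma/(C-1)$ has ratio $C$ and gives $\Omega(HL\sqrt{\sigma CSAK})$. Together these give the stated bound.

(c) Take $\theta=\alpha=1/L$ and $n=S-3$. Then $V_h^*(s_\dagger)=0$ and $H'\ge L$, so (15) gives $\Omega(\sqrt{L^3SAK})$. ∎

## D Proof of Claim 1

For any $u$ that is feasible for $\Psi(p,f)$ and any $\eta$,
$$uf\ge u(f\wedge\eta)=p(f\wedge\eta)-(p-u)(f\wedge\eta)\ge p(f\wedge\eta)-\sigma\eta.$$
Equality holds when $u$ keeps the mass $1-\sigma$ of $p$ on which $f$ is smallest, and $\eta$ is the largest value kept.

A distribution $p'$ satisfies $\|p'-p\|_1\le\rho$ exactly when $|\min\{p,p'\}|\ge1-\sigma$. This is equivalent to $p'=u+\sigma\zeta$ for a feasible $u$ and a distribution $\zeta$. Minimizing over $u$ and $\zeta$ proves (2).

The map $\Psi(p,\cdot)$ is monotone and $\Psi(p,f)\le(1-\sigma)\max f$. Hence $0\le q^\pi\le q^*\le\sum_{i<H}(1-\sigma)^i\le L$.

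Finally, suppose $V_{h+1}=v_{h+1}+\gamma$ for a constant $\gamma$. Then (2) gives $Q_h=q_h+\gamma+\sigma\min v_{h+1}$. Backward induction yields (3), its analogue for $V^*$, and $g=v^*-q^*$. ∎

## E Auxiliary lemmas

**Lemma 8 (Change of kernel).** Let $U_h$ be arbitrary matrices. Suppose $W_{H+1}=0$ and $W_h(s)=\sum_a\pi_h(a\mid s)(f_h+U_hW_{h+1})(s,a)$. Then, for every kernel $P$,
$$J^{\pi,P}(f)=W_1(s_1)+\sum_h\big\langle d_h^{\pi,P},(P_h-U_h)W_{h+1}\big\rangle.$$

*Proof.* Under $(\pi,P)$ we have
$$\mathbb Ef_h=\mathbb E[W_h(s_h)-W_{h+1}(s_{h+1})]+\mathbb E[(P_h-U_h)W_{h+1}].$$
Sum over $h$. ∎

**Lemma 9 (Robust performance difference).** For every $\pi$,
$$J^{\pi,P^*}(g)\le V_1^*(s_1)-V_1^\pi(s_1)\le J^{\pi,P^\pi}(g).$$

*Proof.* For $P\in\mathcal P$ we have $V_h^*-g_h\le r_h+P_hV_{h+1}^*$, with equality for $P=P^*$. Summing along a trajectory gives $V_1^*(s_1)-J^{\pi,P}(g)\le J^{\pi,P}(r)$, again with equality for $P^*$. Now use $J^{\pi,P^\pi}(r)=V_1^\pi(s_1)\le J^{\pi,P^*}(r)$. ∎

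**Lemma 10 (Span).** The span $\max V_h^*-\min V_h^*$ is at most $L$. Under full support $\mu$, it is also at most $\min\{H,3/(\sigma+S\mu)\}$.

*Proof.* The first bound follows from Claim 1. For the second, let $\gamma$ be the span of $V^*_{h+1}$, and compare the worst-case expectations of $V^*_{h+1}$ at two triples of step $h$.

By (2), they differ by at most $(1-\sigma)\gamma$. They also differ by at most $(1-S\mu+\sigma)\gamma$, because the nominal rows share mass $S\mu$ and the adversary lowers an expectation by at most $\sigma\gamma$. Averaging these bounds with weights $2/3$ and $1/3$ shows that $V_h^*$ has span at most $1+(1-(\sigma+S\mu)/3)\gamma$. Induction completes the proof. ∎

**Lemma 11 (Total variance).** Let $\ell\ge1$ bound the span of every $V_h^*$. Let $0\le U\le P^o$ have rows of mass at least $1-\lambda$. Let $\omega\ge0$ satisfy
$$\omega_{h+1}(s')\ge\sum_{s,a}\omega_h(s,a)U_h(s'\mid s,a)\qquad(h<H).$$
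Then $\langle\omega,\nu^2\rangle\le(10+2\lambda\ell)\,\ell\,|\omega|$. In particular, for $\lambda=\sigma$ and $\ell=L$ the bound is at most $12L|\omega|$.

*Proof.* Let $y_h=\max V_h^*-V_h^*\in[0,\ell]$. At every triple,
$$V_h^*(s)\ge P_h^oV_{h+1}^*-\sigma L\ge P_h^oV_{h+1}^*-1,\qquad\max V_h^*\le1+\max V_{h+1}^*.$$
So $y_h(s)\le2+P_h^oy_{h+1}$, and hence $y_h(s)^2-(P_h^oy_{h+1})^2\le4\ell$. Since $y_{h+1}+v^*_{h+1}$ is constant,
$$(\nu_h-1)^2=P_h^oy_{h+1}^2-(P_h^oy_{h+1})^2\le U_hy_{h+1}^2-y_h(s)^2+\lambda\ell^2+4\ell.$$
By the hypothesis on $\omega$ and $y_{H+1}=0$, the terms $U_hy_{h+1}^2-y_h^2$ have a nonpositive sum against $\omega$. The claim follows from $\nu^2\le2+2(\nu-1)^2$. ∎
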